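# Exact minimax risks for the marginal density of a diffusion at every sampling frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar diffusion is observed $n$ times with step $\Delta_n$, subject only to $T=n\Delta_n\to\infty$. We determine the exact asymptotic minimax risk for estimating its marginal density, under $L_2$-loss on Sobolev classes and under $L_\infty$-loss on Hölder classes of index $\beta>1$. The constants for independent data, obtained by Butucea and Neumann (2005) for a fixed step, remain valid if and only if $\Delta_n$ is of larger order than an explicit threshold. At and below the threshold we find the constants that replace them. Above the threshold the bounds also hold when the copula is known, for every diffusion that satisfies an isoperimetric condition, with no differentiability assumption on the dynamics.

*Keywords:* diffusion processes; exact asymptotics; high-frequency sampling; invariant density; minimax risk; optimal recovery; Pinsker's constant

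## 1. Introduction

Let $X_\Delta,\dots,X_{n\Delta}$ be observations of a stationary real-valued diffusion with marginal density $f$. For $\Delta=1$, Butucea and Neumann (2005) showed that the minimax risks for estimating $f$ have the same exact asymptotics as for independent data. These are given by Pinsker's constant for Sobolev classes and by the Korostelev–Nussbaum constant for Hölder classes. This cannot persist for very small $\Delta$, because a path of length $T=n\Delta$ with unknown drift determines $f$ only up to an error of order $T^{-1/2}$. Amorino and Gloter (2022a) located the change of regime at the level of pointwise rates. To our knowledge, sharp constants across this transition have not been available.

We obtain them for both losses. On the Sobolev class with smoothness $\beta$ and radius $L$, the minimax risk is asymptotic to
$$
R_n=L^{1/(2\beta+1)}\Big\{\frac{\gamma^{\,q}}{n}+\Big(\frac{V_*}{T}\Big)^{q}\Big\}^{1/q},\qquad q=1+\frac1{2\beta}. \tag{1.1}
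$$
Here $\gamma$ is Pinsker's constant and $V_*$ is a maximal integrated variance of the continuous-time problem. The form of (1.1) reflects a division of the radius $L$ between an oscillating part of $f$ and a smooth part that inflates this variance.

On Hölder classes with $\beta>1$, the minimax expected uniform error is asymptotic to
$$
\sup_f\mathrm E\sup_x\Big\{\kappa(f(x))\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+\frac{|\Xi_f(x)|}{\sqrt T}\Big\}. \tag{1.2}
$$
Here $\kappa(y)$ is the Korostelev–Nussbaum constant at density level $y$, and $\Xi_f$ is the Gaussian limit of the centred local time. We also treat general loss functions.

In (1.1) and (1.2) the dynamics are unknown. When the terms involving $T$ are negligible, we show that knowing the copula does not change the constants. This holds for every copula in our class, whereas the lower bounds of Butucea and Neumann use a specially constructed process. That part of the result is therefore stronger even for $\Delta=1$.

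Two questions are left open. For uniform loss with $\beta\le1$, our upper bound requires $\Delta_n\gg(\log n/n)^{\beta/(2\beta+1)}$; for such $\beta$ the expression (1.2) can be infinite. We also do not determine the risk for a known copula at or below the thresholds.

Section 2 reviews earlier work. Section 3 introduces the model and states the lower bounds, and Section 4 gives estimators that attain them. All proofs are in Section 5.

## 2. Overview of existing results

Exact $L_2$ asymptotics go back to Pinsker (1980). For densities they are due to Efromovich and Pinsker (1983); see also Schipper (1996). Our oscillating prior is of the type used by Golubev and Nussbaum (1990), and we evaluate it with the van Trees inequality, as in Belitser and Levit (1995). The uniform-loss constant was found by Korostelev (1993), connected with optimal recovery by Donoho (1994), and established for densities by Korostelev and Nussbaum (1999). Gaïffas (2007) used a spatially varying bandwidth for sharp uniform estimation in regression.

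For continuous records, the rate $T^{-1/2}$ appears in Castellana and Leadbetter (1986). Efficiency bounds for ergodic diffusions are developed in Kutoyants (2004). Van der Vaart and van Zanten (2005) proved a uniform limit theorem for local time, and Aeckerle-Willems and Strauch (2018) proved efficiency of kernel estimators in the uniform norm.

For vanishing steps, Blanke and Pumo (2003) and Lejeune (2007) studied sampling schemes under which particular estimators behave as they do for independent data. The closest minimax result is that of Amorino and Gloter (2022a). For $\beta\ge3$ and three times differentiable coefficients, they identify the pointwise quadratic rate $n^{-2\beta/(2\beta+1)}\vee T^{-1}$, using Malliavin calculus for the lower bound. They also point out that the fixed-step argument of Butucea and Neumann does not extend to their setting. Multivariate upper rates are in Amorino and Gloter (2022b).

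We retain the quantile-transform parametrization of Butucea and Neumann. In place of Gaussian transition estimates we use de Bruijn's entropy identity. In place of their Poisson coupling we use a truncated second-moment argument, of the kind familiar from sparse detection (Ingster and Suslina 2003). Our exponential inequality follows the operator method of Lezaud (1998); compare Paulin (2015).

## 3. Asymptotic lower bounds to the minimax risks

Throughout, $\Delta=\Delta_n>0$ and $T=n\Delta\to\infty$. For an integer $\beta\ge1$, let $\mathcal F_2=\mathcal F_2(\beta,L)$ be the set of densities on $\mathbb R$ with $\|f^{(\beta)}\|_2^2\le L$. For real $\beta>0$, let $m$ be the largest integer smaller than $\beta$, and put
$$
[g]_\beta=\sup_{x\ne z}\frac{|g^{(m)}(x)-g^{(m)}(z)|}{|x-z|^{\beta-m}} .
$$
Let $\mathcal F_\infty$ be the set of densities with $f\le B$ and $[f]_\beta\le L$, and let $\bar B=\sup_{f\in\mathcal F_\infty}\|f\|_\infty$. The distribution function of $f$ is $F$, and likewise with subscripts.

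Given a continuous $\alpha>0$ on $(0,1)$, let $U$ be the stationary diffusion with generator $\frac12(\alpha\varphi')'$, with instantaneous reflection at any accessible endpoint. It is reversible and has uniform marginals. Its semigroup $(Q_t)$ has Dirichlet form
$$
\mathcal E(\varphi)=\frac12\int_0^1\alpha\,\varphi'^2,
$$
defined on all locally absolutely continuous $\varphi\in L_2(0,1)$ of finite energy. Under $P_{f,\alpha}$ we observe $X_i=F^{-1}(U_i)$, $1\le i\le n$, where $U_i$ is short for $U_{i\Delta}$.

Every stationary solution of $dX=\mu(X)dt+\sigma(X)dW$ with continuous coefficients and $\sigma>0$ has this form, with $\alpha(F)=\sigma^2f^2$. The function $\alpha$ specifies the copula. Write $\rho(u)=u\wedge(1-u)$.

**Assumption 3.1.** *A continuous function $\alpha_0\ge c_0\rho^2$, with $c_0>0$, is fixed, and $\alpha$ belongs to $\mathcal A=\{\alpha\text{ continuous}:\alpha\ge\alpha_0\}$.*

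The bound $\alpha\ge c_0\rho^2$ is Cheeger's isoperimetric condition in the intrinsic metric. The basic process of Butucea and Neumann has $\alpha\asymp\rho^2$, and the Ornstein–Uhlenbeck process has $\alpha\asymp\rho^2\log(1/\rho)$.

Define the Gaussian processes
$$
G(u)=2\int_0^1\frac{\mathbf 1\{z>u\}-z}{\sqrt{\alpha_0(z)}}\,dW_z,\qquad \Xi_f(x)=f(x)\,G(F(x)),
$$
with $\Xi_f=0$ where $f=0$. The process $G$ is continuous on $(0,1)$, and $v(u)=\mathrm EG(u)^2\le C/\rho(u)$. Put
$$
V(f)=\mathrm E\|\Xi_f\|_2^2=\int f^2\,v(F),\qquad V_*=\sup_{f\in\mathcal F_2(\beta,1)}V(f).
$$
We will see from (5.5) that $V_*<\infty$. Replacing $f$ by $cf(c\,\cdot)$ multiplies $V$ by $c$ and $\|f^{(\beta)}\|_2^2$ by $c^{2\beta+1}$. Hence
$$
\sup_{f\in\mathcal F_2(\beta,\ell)}V(f)=V_*\ell^{1/(2\beta+1)}. \tag{3.1}
$$
With $\gamma=(2\beta+1)^{1/(2\beta+1)}[\beta/(\pi(\beta+1))]^{2\beta/(2\beta+1)}$, Hölder's inequality shows that (1.1) equals
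$$
R_n=\max_{0\le\ell\le L}\big\{\gamma(L-\ell)^{1/(2\beta+1)}n^{-1/q}+V_*\ell^{1/(2\beta+1)}/T\big\}. \tag{3.2}
$$

For uniform loss, let $r_n=(\log n/n)^{\beta/(2\beta+1)}$, $\tau_n=r_n+T^{-1/2}$, and
$$
A_\beta=\max\{g(0):\|g\|_2\le1,\ [g]_\beta\le1\},\qquad 
\kappa(y)=A_\beta\Big(\frac{2yL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.
$$
We use the following known facts (Donoho 1994; Leonov 1997). The maximizer $g_*$ defining $A_\beta$ has compact support, and $K=g_*/\int g_*$ satisfies
$$
\Big|\int Kg-g(0)\Big|\le(A_\beta-\|K\|_2)\,[g]_\beta . \tag{3.3}
$$
For a continuous non-decreasing $w:[0,\infty)\to[0,\infty)$ and $a\in[0,1]$, set
$$
\mathcal M(a)=\sup_{f\in\mathcal F_\infty}\mathrm E\,w\Big(\sup_x\big\{a\,\kappa(f(x))+(1-a)|\Xi_f(x)|\big\}\Big).
$$
In particular, $\mathcal M(1)=w(\kappa(\bar B))$. The relevant bandwidths are
$$
h_2(\ell)=\Big(\frac{\beta}{\pi\ell(\beta+1)(2\beta+1)n}\Big)^{1/(2\beta+1)},\qquad
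h_\infty(y)=\Big(\frac{2y\log n}{(2\beta+1)L^2n}\Big)^{1/(2\beta+1)} .
$$
Note that $\kappa(y)r_n=A_\beta Lh_\infty(y)^\beta$.

### 3.1. Likelihood approximations and local asymptotic normality

We first show that the required regularity of the copula is automatic.

**Lemma 3.1.** *For every $\alpha\in\mathcal A$, the operator $Q_\Delta$ has a symmetric continuous density $c$, and there is a function $\iota\ge0$ such that*
$$
\big\|\sqrt{c(u,\cdot)}-\sqrt{c(u',\cdot)}\big\|_2\le\Big|\int_u^{u'}\iota\Big|,\qquad
\int_0^1\alpha\,\iota^2\le\frac{C\log(2+1/\Delta)}{\Delta}.
$$
*The constant $C$ depends only on $c_0$.*

For $g\in L_2(0,1)$ let $\bar g=\int g$, $\operatorname{var}(g)=\|g-\bar g\|_2^2$, $\Gamma_g(z)=\int_0^z(g-\bar g)$, and
$$
s(g)^2=4\int_0^1\Gamma_g^2/\alpha_0 .
$$
For bounded $g$ this equals $\mathrm E(\int gG)^2$. Fix a compact interval $E\subset(0,1)$. For an interval $I\subset E$ and $\delta>0$, put
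$$
D(I,\delta)=n\delta^2\int_I(\iota^2+1/\Delta).
$$
Let $\mathbf p^f$ denote the joint density of the observations. In the next proposition everything except $E$ and $\alpha_0$ may depend on $n$.

**Proposition 3.1.**

(a) *Let $f,f_1$ be positive densities that agree outside an interval $J$, with $F(J)=I$, $\frac12\le f_1/f\le2$ and $\|F_1-F\|_\infty\le\delta$. If $D(I,\delta)\to0$, then under $P_{f,\alpha}$*
$$
\frac{\mathbf p^{f_1}}{\mathbf p^f}(X_1,\dots,X_n)=(1+o_P(1))\prod_{i=1}^n\frac{f_1(X_i)}{f(X_i)} .
$$

(b) *Let $f_t(x)$ be positive densities, smooth in $(t,x)$, that agree outside $J$, with $F_t(J)=I$ and $|\partial_tF_t|\le\delta$. Then $t\mapsto\mathbf p^{f_t}$ is absolutely continuous at almost every sample point, the score is centred, and the Fisher information satisfies*
$$
\mathcal I_n(t)^{1/2}\le\Big(n\int\frac{(\partial_tf_t)^2}{f_t}\Big)^{1/2}+C\,D(I,\delta)^{1/2}.
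$$

(c) *Let $k\ge-1$ be bounded, with $\bar k=0$ and $\Gamma_k=0$ outside $E$. If $ns(k)^2/\Delta\to0$, then $\mathrm E\prod_{i=1}^n(1+k(U_i))\le1+o(1)$.*

This proposition handles oscillating perturbations of $f$. The smooth perturbations come from changes of drift.

**Proposition 3.2.** *For $\varepsilon\in(0,1)$ and $d\ge1$ there are smooth functions $e_1,\dots,e_d$ on $[0,1]$ with integral zero, and stationary diffusions $Y^\eta$, $\eta\in\mathbb R^d$, with the following properties. Write $e_\eta=\sum_l\eta_le_l$ and $p_\eta=1+T^{-1/2}e_\eta$.*

(a) *For fixed $\eta$ and large $n$ there is $\alpha_\eta\in\mathcal A$ such that, for every $f$, the sample $(F^{-1}(Y^\eta_{i\Delta}))_{i\le n}$ has law $P_{f\,p_\eta(F),\,\alpha_\eta}$.*

(b) *The laws of $(Y^\eta_t)_{t\le T}$ are locally asymptotically normal with identity information matrix.*

(c) *If $\xi\sim N(0,I_d)$, the covariance function of $e_\xi$ converges pointwise to that of $G$ as $d\to\infty$ and then $\varepsilon\to0$.*

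### 3.2. Lower risk bounds

The statements for a known copula use the condition
$$
\Delta_n\ge n^{-2/(2\beta+1)+\varepsilon_0}\quad\text{for some }\varepsilon_0>0\text{ and all large }n. \tag{3.4}
$$

**Theorem 3.1.** *For every sequence $\Delta_n$ with $T\to\infty$,*
$$
\liminf_{n\to\infty}R_n^{-1}\inf_{\tilde f}\sup_{f\in\mathcal F_2,\ \alpha\in\mathcal A}\mathrm E_{f,\alpha}\|\tilde f-f\|_2^2\ge1 .
$$
*If (3.4) also holds, then for each fixed $\alpha\in\mathcal A$,*
$$
\liminf_{n\to\infty}n^{2\beta/(2\beta+1)}\inf_{\tilde f}\sup_{f\in\mathcal F_2}\mathrm E_{f,\alpha}\|\tilde f-f\|_2^2\ge\gamma L^{1/(2\beta+1)} .
$$

**Theorem 3.2.** *Let $\beta>0$ and $T\to\infty$. If $r_n/\tau_n\to a\in[0,1]$, then*
$$
\liminf_{n\to\infty}\inf_{\tilde f}\sup_{f\in\mathcal F_\infty,\ \alpha\in\mathcal A}\mathrm E_{f,\alpha}\,w(\|\tilde f-f\|_\infty/\tau_n)\ge\mathcal M(a).
$$
*If (3.4) holds, then for each fixed $\alpha\in\mathcal A$,*
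$$
\liminf_{n\to\infty}\inf_{\tilde f}\sup_{f\in\mathcal F_\infty}\mathrm E_{f,\alpha}\,w(\|\tilde f-f\|_\infty/r_n)\ge w(\kappa(\bar B)).
$$

Convergence of $r_n/\tau_n$ is no restriction, since it holds along subsequences.

## 4. Asymptotic upper bounds to the minimax risks

Let $f^*$ be the characteristic function of $f$ and $f_n^*$ the empirical one. Put $\lambda_\ell(\omega)=(1-|h_2(\ell)\omega|^\beta)_+$. The usual Pinsker kernel estimator has Fourier transform $\lambda_Lf_n^*$.

Formula (3.2) suggests subtracting from $L$ the part of the radius spent on low frequencies. Fix $\varepsilon,\Omega>0$ and let
$$
\hat L=\varepsilon+\Big(L-\frac1{2\pi}\int_{|\omega|\le\Omega}\omega^{2\beta}|f_n^*|^2\Big)_+,\qquad \omega_n=\varepsilon n^{1/(2\beta+1)} .
$$
The estimator $\hat f^{[2]}$ is the sum of two terms. The first has Fourier transform $f_n^*\mathbf 1\{|\omega|\le\omega_n\}$. The second is the function with transform $\lambda_{\hat L}f_n^*\mathbf 1\{|\omega|>\omega_n\}$, projected onto the centred $L_2$-ball of radius $\sqrt L\,\omega_n^{-\beta}$.

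**Theorem 4.1.** *For every sequence $\Delta_n$ with $T\to\infty$,*
$$
\limsup_{\varepsilon\to0}\,\limsup_{\Omega\to\infty}\,\limsup_{n\to\infty}\ R_n^{-1}\sup_{f\in\mathcal F_2,\ \alpha\in\mathcal A}\mathrm E_{f,\alpha}\|\hat f^{[2]}-f\|_2^2\le1 .
$$

For uniform loss, the bandwidth should follow the height of $f$, because $|\Xi_f|$ need not peak where $f$ does. If $\beta>1$ and $n>T^q\log^2T$, first retain only every $\lceil n/(T^q\log^2T)\rceil$-th observation, and redefine $n$ and $\Delta$ accordingly. Let
$$
\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad \mathcal Y=\{\varepsilon,2\varepsilon,\dots\}\cap(0,B+3\varepsilon].
$$
Let $\hat y(x)$ be the smallest element of $\mathcal Y$ that is at least $\hat f_{h_\infty(\varepsilon)}(x)+\varepsilon$, or $\max\mathcal Y$ if there is none. Define $\hat f^{[\infty]}(x)=\hat f_{h_\infty(\hat y(x))}(x)$.

**Theorem 4.2.** *Let $w$ have at most polynomial growth, and let $T\to\infty$ and $r_n/\tau_n\to a$. Suppose that either $\beta>1$, or $\beta\le1$ and $\Delta_n/r_n\to\infty$ (which forces $a=1$). Then*
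$$
\limsup_{\varepsilon\to0}\,\limsup_{n\to\infty}\sup_{f\in\mathcal F_\infty,\ \alpha\in\mathcal A}\mathrm E_{f,\alpha}\,w(\|\hat f^{[\infty]}-f\|_\infty/\tau_n)\le\mathcal M(a)<\infty .
$$

A diagonal choice of the tuning constants gives asymptotically minimax estimators, so the four theorems establish (1.1) and (1.2). They also identify the exact range of validity of the classical constants.

**Corollary 4.1.**

(a) *The minimax $L_2$ risk over $\mathcal F_2\times\mathcal A$ is asymptotic to $\gamma L^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}$ if and only if $\Delta_nn^{1/(2\beta+1)}\to\infty$.*

(b) *For $\beta>1$, the minimax expected uniform error over $\mathcal F_\infty\times\mathcal A$ is asymptotic to $\kappa(\bar B)r_n$ if and only if $\Delta_nn^{1/(2\beta+1)}(\log n)^{2\beta/(2\beta+1)}\to\infty$. For $\beta\le1$, the condition $\Delta_n/r_n\to\infty$ is sufficient.*

(c) *Under these conditions, the same asymptotics hold for every single known $\alpha\in\mathcal A$.*

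With $\Delta_n=1$, part (c) contains the exact asymptotics of Butucea and Neumann for diffusions, for all their values of $\beta$. Their upper bounds also cover mixing sequences other than diffusions, which we do not consider.

The distinction at $\beta=1$ is intrinsic. Suppose $\beta\le1$ and $\alpha_0\asymp\rho^2$, and let $f(x)=cx_+^\beta$ near the left endpoint $0$ of its support. Then $f\ge c'\sqrt F$ there, while $G(u)-G(1/2)$ is a Brownian motion at a time of order $1/u$. The law of the iterated logarithm gives $\|\Xi_f\|_\infty=\infty$ almost surely. By Theorem 3.2, even the rate $\tau_n$ is then unattainable when $a<1$.

## 5. Proofs

We collect some elementary estimates. For $\varphi$ of finite energy,
$$
\varphi(u)-\bar\varphi=\int_0^1(z-\mathbf 1\{z>u\})\varphi'(z)\,dz,\qquad \int g(\varphi-\bar\varphi)=-\int\Gamma_g\varphi'.
$$
Since $\alpha\ge\alpha_0$, the Cauchy–Schwarz inequality gives
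$$
(\varphi(u)-\bar\varphi)^2\le\tfrac12v(u)\mathcal E(\varphi),\qquad
\Big(\int g(\varphi-\bar\varphi)\Big)^2\le\tfrac12s(g)^2\mathcal E(\varphi). \tag{5.1}
$$
Put $\lambda=c_0/8$. Hardy's inequality, followed by (5.1) with $g=\varphi$, yields
$$
s(g)^2\le2\operatorname{var}(g)/\lambda,\qquad \lambda\operatorname{var}(\varphi)\le\mathcal E(\varphi). \tag{5.2}
$$

Let $\nu(g)=n^{-1}\sum_ig(U_i)-\bar g$. In $\nu$, $s$ and $\operatorname{var}$, a function $g$ on $\mathbb R$ is identified with $g\circ F^{-1}$. Let $\mu_g$ be the spectral measure of $g-\bar g$ for minus the generator. Apply (5.1) to the solution of the Poisson equation, and use $\sum_{j\ge1}e^{-jy\Delta}\le1/(y\Delta)$. This gives
$$
\int\frac{\mu_g(dy)}{y}\le\frac{s(g)^2}{2},\qquad
\mathrm E\,\nu(g)^2\le\frac1n\int\Big(1+\frac2{y\Delta}\Big)\mu_g(dy)\le\frac{\operatorname{var}(g)}n+\frac{s(g)^2}{T}. \tag{5.3}
$$

For bounded $g\ge0$ we have $\mathrm E\prod_ig(U_i)=\langle1,(Q_{\Delta/2}\,g\,Q_{\Delta/2})^n1\rangle$. Since $(1+x)e^{-x}\le1$, the function $\varphi=Q_{\Delta/2}\psi$ satisfies $\|\varphi\|_2^2+\Delta\mathcal E(\varphi)\le\|\psi\|_2^2$. Therefore
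$$
\mathrm E\prod_{i=1}^ng(U_i)\le\Big(\sup\Big\{\int g\varphi^2:\ \|\varphi\|_2^2+\Delta\mathcal E(\varphi)\le1\Big\}\Big)^n. \tag{5.4}
$$

Finally, averaging a density against one-sided kernels of order $m$ gives $f(x)\le C\rho(F(x))/t+C[f]_\beta t^\beta$ for all $t>0$. Members of $\mathcal F_2$ have $[f]_{\beta-1/2}\le\sqrt L$. Optimizing over $t$ gives
$$
f\le C\rho(F)^{\beta/(\beta+1)}\ \text{ on }\mathcal F_\infty,\qquad
f\le C\rho(F)^{(2\beta-1)/(2\beta+1)}\ \text{ on }\mathcal F_2. \tag{5.5}
$$
In particular, $V(f)=\int_0^1f(F^{-1}(u))v(u)\,du$ is bounded on $\mathcal F_2$, and the contribution of $u$ near $0$ and $1$ is uniformly small.

### 5.1. Proofs of the results on likelihoods

**Proof of Lemma 3.1.** By (5.1) and spectral calculus, $|Q_t\varphi(u)-\bar\varphi|^2\le v(u)\|\varphi\|_2^2/t$. Hence $Q_t$ has a density with $\|c_t(u,\cdot)\|_2^2\le1+v(u)/t$. The same argument for increments shows that $u\mapsto c_t(u,\cdot)$ is continuous in $L_2$. Thus $c_t(u,z)=\langle c_{t/2}(u,\cdot),c_{t/2}(z,\cdot)\rangle$ is a symmetric continuous version. Jensen's inequality gives
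$$
\int c_t(u,z)\log c_t(u,z)\,dz\le\log(1+v(u)/t).
$$

Fix $u$ and $\epsilon>0$. Differentiating in $L_2$ gives the entropy identity
$$
\frac d{dt}\int(c_t+\epsilon)\log(c_t+\epsilon)\,dz=-4\,\mathcal E\big(\sqrt{c_t(u,\cdot)+\epsilon}\big).
$$
Integrate over $t\in[\Delta/2,\Delta]$, let $\epsilon\downarrow0$, and integrate over $u$. Entropy is non-negative and $v\le C/\rho$, so for some $t$ in this interval
$$
\int_0^1\mathcal E\big(\sqrt{c_t(u,\cdot)}\big)\,du\le C\Delta^{-1}\log(2+1/\Delta).
$$
Set $\iota(z)^2=\int(\partial_z\sqrt{c_t(u,z)})^2du$. This function satisfies the second assertion. Symmetry and Minkowski's inequality give the first assertion for $c_t$. It passes to $c=c_\Delta$ because the Markov kernel $Q_{\Delta-t}$ contracts Hellinger distances. □

**Proof of Proposition 3.1.** We have $\mathbf p^f(x)=\prod_if(x_i)\prod_{i\ge2}c(F(x_{i-1}),F(x_i))$.

(a) The map $H=F_1\circ F^{-1}$ is the identity outside $I$, moves points by at most $\delta$, and has $\frac12\le H'\le2$. By Fubini's theorem, for $g\ge0$,
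$$
\int_0^1\Big|\int_u^{H(u)}g\Big|\,du\le2\delta\int_Ig. \tag{5.6}
$$
Put $c_H(u,z)=c(H(u),H(z))$. Change one argument at a time and use Lemma 3.1, the Cauchy–Schwarz inequality and (5.6). This gives
$$
n\|\sqrt{c_H}-\sqrt c\|_2^2\le Cn\delta^2\int_I\iota^2\to0. \tag{5.7}
$$

Let $\xi_i=\sqrt{c_H/c}\,(U_{i-1},U_i)-1$. We must show that $\prod_i(1+\xi_i)\to1$ in probability. By (5.7), $\sum_i\mathrm E\xi_i^2\to0$. So $\sum_i\xi_i^2$ and the martingale part of $\sum_i\xi_i$ are negligible, and it remains to treat the compensator.

Let $k=(H^{-1})'-1$ and $\zeta=Q_\Delta k$. Then $\int c_H(u,z)\,dz=1+\zeta(H(u))$, so
$$
2\,\mathrm E(\xi_i\mid U_{i-1}=u)=\zeta(H(u))-\big\|\sqrt{c_H(u,\cdot)}-\sqrt{c(u,\cdot)}\big\|_2^2 .
$$
The last terms have a negligible sum by (5.7). Since $\Gamma_k=H^{-1}-\mathrm{id}$, we have $s(k)^2\le C\delta^2|I|$. Also $\bar\zeta=0$ and $\mu_\zeta(dy)=e^{-2y\Delta}\mu_k(dy)$, so (5.3) gives
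$$
\mathrm E\Big(\sum_i\zeta(U_{i-1})\Big)^2\le\frac{Cns(k)^2}{\Delta}\to0,\qquad \mathcal E(\zeta)\le\frac{Cs(k)^2}{\Delta^2}.
$$
Finally, by (5.6),
$$
n\,\mathrm E|\zeta(H(U_1))-\zeta(U_1)|\le2n\delta\int_I|\zeta'|\le Cn\delta|I|^{1/2}\mathcal E(\zeta)^{1/2}\le Cn\delta^2|I|/\Delta\to0 .
$$

(b) By Lemma 3.1 and symmetry, $\sqrt c\in W^{1,2}_{\rm loc}((0,1)^2)$, and $\int(\partial_1\sqrt c)^2(u,z)\,dz\le\iota(u)^2$ almost everywhere. With $H_t=F_t\circ F_{t_0}^{-1}$, the map $(t,u,z)\mapsto(t,H_t(u),H_t(z))$ is locally bi-Lipschitz. The Sobolev chain rule gives the asserted absolute continuity.

Put $k=(\partial_tf_t/f_t)\circ F_t^{-1}$. Then $\Gamma_k=(\partial_tF_t)\circ F_t^{-1}$, and the score is
$$
\sum_ik(U_i)+\sum_{i\ge2}\Gamma_k(U_{i-1})\,\partial_1\log c(U_{i-1},U_i)+\sum_{i\ge2}\Gamma_k(U_i)\,\partial_2\log c(U_{i-1},U_i).
$$
The first sum is centred, with variance at most $n\|k\|_2^2+Cn\delta^2|I|/\Delta$ by (5.3). The second is a martingale, because $\int\partial_1c(u,z)\,dz=0$. Its variance is at most $4n\delta^2\int_I\iota^2$. By reversibility, the third sum has the same law as the second.

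(c) For $\varphi$ as in (5.4), (5.1) gives $\sup_E|\varphi|\le1+C\mathcal E(\varphi)^{1/2}$. Hence
$$
\int k\varphi^2=-2\int\Gamma_k\varphi\varphi'\le s(k)\sqrt{2\mathcal E(\varphi)}\,\sup_E|\varphi|\le\frac{s(k)^2}{\Delta}+\Big(\frac\Delta2+Cs(k)\Big)\mathcal E(\varphi).
$$
Now $s(k)^2/\Delta^2=T^{-1}ns(k)^2/\Delta\to0$. So eventually $\int(1+k)\varphi^2\le1+s(k)^2/\Delta$, and (5.4) gives the claim. □

**Proof of Proposition 3.2.** Choose a smooth $\alpha_1$ lying between $1+\varepsilon$ and $1+2\varepsilon$ times the continuous function $u\mapsto\max\{\alpha_0(z):|z-u|\le\varepsilon\rho(u)\}$. Take an orthonormal basis $(b_l)$ of $L_2(0,1)$ in $C_c^\infty(0,1)$. Define $e_l$ by $e_l'=2b_l/\sqrt{\alpha_1}$ and $\int e_l=0$. Let $Y^\eta$ have generator $(2p_\eta)^{-1}(\alpha_1p_\eta\varphi')'$, with the same boundary convention as $U$. Its invariant density is $p_\eta$.

Let $H(u)=\int_0^up_\eta$. Then $H(Y^\eta)$ has uniform marginals, and its coefficient satisfies $\alpha_\eta\circ H=\alpha_1p_\eta^2$. For large $n$ we have $|H(u)-u|\le\varepsilon\rho(u)$ and $p_\eta^2\ge1/(1+\varepsilon)$. Thus $\alpha_\eta\ge\alpha_0$, which proves (a).

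The drifts of $Y^\eta$ and $Y^0$ differ by $\alpha_1p_\eta'/(2p_\eta)$, which has compact support in $(0,1)$. With $b_\eta=\sum_l\eta_lb_l$, Girsanov's theorem gives the log-likelihood ratio
$$
\log p_\eta(Y_0)+\frac1{\sqrt T}\int_0^T\frac{b_\eta}{p_\eta}(Y_t)\,dW_t-\frac1{2T}\int_0^T\frac{b_\eta^2}{p_\eta^2}(Y_t)\,dt .
$$
The ergodic theorem and the martingale central limit theorem prove (b).

Since $e_l(u)=2\int(z-\mathbf 1\{z>u\})\alpha_1^{-1/2}b_l\,dz$, Parseval's identity shows that $\sum_{l\ge1}e_l(u)e_l(u')$ is the covariance of $G$ with $\alpha_1$ in place of $\alpha_0$. Dominated convergence proves (c). □

### 5.2. Proofs of the theorems on the lower bounds

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner 1996, Section 3.11). In the experiment of Proposition 3.2(b), let $\Psi$ be a linear map from $\mathbb R^d$ to a Euclidean space, and let $Z_n$ be possibly randomized statistics. If $l\ge0$ is continuous and symmetric, with convex sublevel sets, then
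$$
\sup_{\mathcal H\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{\eta\in\mathcal H}\mathrm E_\eta\,l(Z_n-\Psi\eta)\ge\mathrm E\,l(\Psi\xi). \tag{5.8}
$$
In both proofs the data are $F_\theta^{-1}(Y^\eta_{i\Delta})$, where $\theta$ is random and independent of $Y^\eta$. Given $\theta$, their marginal density is $f_{\theta,\eta}=f_\theta\,p_\eta(F_\theta)$. Any function of the data *and of $\theta$* is a randomized statistic in (5.8).

**Lemma 5.1.** *Every $f\in\mathcal F_2(\beta,\ell)$ is a pointwise limit of positive Schwartz densities in that class. Given $f\in\mathcal F_\infty$ and points $x_1,\dots,x_N$, the density $f$ is a pointwise limit of positive Schwartz densities $f_0$ that satisfy $[f_0]_\beta<L$ and $\|f_0\|_\infty<B$ and are polynomials of degree at most $m$ near each $x_k$.*

**Proof.** A slight dilation makes the constraints strict. Next mollify, multiply by a cutoff at a large scale, add a small Gaussian density, and renormalize. These operations preserve the strict constraints.

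For the polynomial property, take a smooth $\chi$ increasing from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Put $\chi_\delta(t)=\chi(\log|t|/\log\delta)$, so that $|t|^j|\chi_\delta^{(j)}(t)|\le C_j/|\log\delta|$ for $j\ge1$. Subtract from $f_0$ the product of $\chi_\delta(\cdot-x_k)$ and the remainder of its Taylor expansion of degree $m$ at $x_k$. The derivative of order $m+1$ becomes $(1-\chi_\delta)f_0^{(m+1)}+O(1/|\log\delta|)$, which settles the case $\beta=m+1$. If $\beta<m+1$, the correction has seminorm $O(\delta^{m+1-\beta})$. Take $\delta$ small and renormalize. □

By Scheffé's lemma, the distribution functions converge as well.

**Proof of Theorem 3.1.** Pass to a subsequence on which $Tn^{-1/q}$ converges in $[0,\infty]$. Fix $0<\ell<L$, $0<L'<L-\ell$ and a positive Schwartz density $f_0\in\mathcal F_2(\beta,\ell)$. By (3.1), (3.2), Lemma 5.1 and Fatou's lemma, it suffices to bound the minimax risk from below by
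$$
\gamma L'^{1/(2\beta+1)}n^{-1/q}+V(f_0)/T-o(R_n). \tag{5.9}
$$
If $Tn^{-1/q}\to0$, the first term is negligible; we then take $\theta=0$ and $\Pi_n=0$ below, and use only Step 3. Otherwise (3.4) holds.

*Step 1: the prior.* The eigenvalues of the form $\|\phi^{(\beta)}\|_2^2$ on $W_0^{\beta,2}(0,1)$ satisfy $\mu_j\sim(\pi j)^{2\beta}$; see Golubev and Nussbaum (1990). Imposing $\int\phi=0$ shifts them by at most one index. By approximation, for each $N$ there are orthonormal $\phi_j\in C_c^\infty(0,1)$, $1\le j<N/\pi$, with integral zero and $\|\phi_j^{(\beta)}\|_2^2\le\mu_{j+1}+1$.

Let $h=h_2(L')$. Take a compact interval of $f_0$-mass at least $1-\varepsilon$, and fill it, up to a remainder, with adjacent cells $J_k=[x_k,x_k+Nh]$. Define
$$
\phi_{jk}=\frac1{\sqrt{Nh}}\,\phi_j\Big(\frac{\cdot-x_k}{Nh}\Big),\qquad
g_\theta=\sum_{j,k}\theta_{jk}\sqrt{\frac{f_0(x_k)}{n}}\,\phi_{jk},\qquad f_\theta=f_0+g_\theta .
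$$
Put $a_j=(\pi j/N)^{-\beta}-1$. Let the variables $\theta_{jk}/\sqrt{a_j}$ be independent, with a common smooth compactly supported density of mean $0$, variance $1$ and Fisher information at most $1+\varepsilon$. Then $\|g_\theta^{(i)}\|_\infty=O(h^{\beta-i})$, so $f_\theta$ is eventually a positive density.

As $N\to\infty$, Riemann sums give
$$
\limsup_n\mathrm E\|g_\theta^{(\beta)}\|_2^2\le\frac{1+o_N(1)}{\pi nh^{2\beta+1}}\int_0^1(t^\beta-t^{2\beta})\,dt=(1+o_N(1))L'.
$$
Fix $N$ so large that this is smaller than $L-\ell$. Integration by parts shows $\langle f_0^{(\beta)},g_\theta^{(\beta)}\rangle\to0$. The factor $p_\eta(F_\theta)$ changes the Sobolev norm by $O(T^{-1/2})$. Moreover, $\|g_\theta^{(\beta)}\|_2^2$ is a sum of $O(1/h)$ independent terms of size $O(h)$. Hoeffding's inequality therefore gives $P(f_{\theta,\eta}\notin\mathcal F_2)\le e^{-c/h}$ for fixed $\eta$ and large $n$.

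We may assume that $\tilde f$ lies in a fixed $L_2$-ball. Its maximal risk is then at least its $\theta$-averaged risk at any fixed $\eta$, up to $o(R_n)$.

*Step 2: the oscillating part.* Fix $\eta$ and apply Proposition 3.1(b) to $\theta_{jk}\mapsto f_{\theta,\eta}$. Here $n\int(\partial f_{\theta,\eta})^2/f_{\theta,\eta}\to1$ uniformly, and $\delta^2=O(h/n)$. The intervals $I_k=F_{\theta,\eta}(J_k)$ do not depend on $\theta$, do not overlap, and lie in a fixed compact subset of $(0,1)$. By Lemma 3.1 and (3.4),
$$
\sum_kD(I_k,\delta)\le Ch\Delta^{-1}\log(2+1/\Delta)=o(1/h).
$$
Thus the information is at most $1+o(1)$, uniformly in $\theta$, in all but $o(1/h)$ cells.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean Fisher information and the prior information. Apply it to each $\theta_{jk}$, conditionally on the others. If $\Pi_n$ is the orthogonal projection onto the span of the $\phi_{jk}$, we obtain
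$$
\begin{aligned}
\mathrm E_\eta\|\Pi_n(\tilde f-f_\theta)\|_2^2&\ge(1-o(1))\sum_k\frac{f_0(x_k)}n\sum_j\frac{a_j}{a_j+1+\varepsilon}\\
&\ge\big(1-2\varepsilon-o_N(1)-o(1)\big)\frac{\beta}{\pi(\beta+1)nh}.
\end{aligned} \tag{5.10}
$$
The last fraction equals $\gamma L'^{1/(2\beta+1)}n^{-1/q}$.

*Step 3: the smooth part.* Let $\Psi\eta=f_0\,e_\eta(F_0)$, and let $\Pi$ be the projection onto the range of $\Psi$. Uniformly in $\theta$, we have $\sqrt T(f_{\theta,\eta}-f_\theta)\to\Psi\eta$ in $L_2$. The $\phi_{jk}$ have integral zero and shrinking supports in a compact set, so $\|\Pi_n\Pi\|\to0$. Hence $\|\Pi_n+\Pi\|\le1+o(1)$, and
$$
\|\tilde f-f_{\theta,\eta}\|_2^2\ge(1-o(1))\Big\{\|\Pi_n(\tilde f-f_\theta)\|_2^2+\frac1T\big\|\sqrt T\,\Pi(\tilde f-f_\theta)-\Psi\eta\big\|_2^2\Big\}-o(1/T).
$$
The bound (5.10) holds for every fixed $\eta$. Apply (5.8) to the second term. By Proposition 3.2(c) and Fatou's lemma, the lower limit of $\mathrm E\|\Psi\xi\|_2^2$ as $d\to\infty$ and $\varepsilon\to0$ is at least $V(f_0)$. Letting also $N\to\infty$ proves (5.9).

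For a known $\alpha$, replace $Y^\eta$ by $U$ and use Steps 1 and 2 only. These steps do not use smoothness of $\alpha$. Then let $\ell\downarrow0$ and $L'\uparrow L$. □

**Proof of Theorem 3.2.** Fix $f_0$ and distinct points $x_1,\dots,x_N$ as in Lemma 5.1, and write $y_k=f_0(x_k)$. By that lemma, Fatou's lemma and continuity of $\Xi_f$ on $\{f>0\}$, it suffices to prove the lower bound
$$
\mathrm E\,w\Big(\max_k\{a\kappa(y_k)+(1-a)|\Xi_{f_0}(x_k)|\}\Big). \tag{5.11}
$$
Put $(\Psi\eta)_k=(1-a)y_ke_\eta(F_0(x_k))$. If $a=0$, take $f_\theta=f_0$; then (5.11) follows directly from (5.8) and Proposition 3.2(c). Assume now that $a>0$, so that (3.4) holds.

*Step 1: the prior.* Subtracting a wide flat bump from $g_*$ and rescaling slightly gives a compactly supported $\psi$ with
$$
\int\psi=0,\qquad\|\psi\|_2<1,\qquad[\psi]_\beta<1,\qquad\psi(0)=(1-\varepsilon)A_\beta .
$$
Let $h_k=h_\infty(y_k)$. Place points $z_{kj}$ in $[x_k,x_k+1/\log n]$ with spacing $h_k\log n$, and set $\psi_{kj}=Lh_k^\beta\psi((\cdot-z_{kj})/h_k)$. Let $I_{kj}$ be the $F_0$-image of the smallest interval supporting $\psi_{kj}$.

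Take $\iota$ from Lemma 3.1 for the process $Y^0$. For each $k$, discard the half of the points with the largest values of $\int_{I_{kj}}\iota^2$, and keep $M\asymp1/(h_1\log^2n)$ of the rest. Then $\log M\sim\log n/(2\beta+1)$. For $\delta=O(r_nh_1)$, the retained intervals satisfy
$$
D(I_{kj},\delta)\le n^{-2/(2\beta+1)+o(1)}/\Delta\to0. \tag{5.12}
$$

Let $f_\theta=f_0+\sum_{k,j}\theta_{kj}\psi_{kj}$, with independent uniform signs $\theta_{kj}$. Because of the wide spacing, the sum has seminorm at most $L[\psi]_\beta$ for large $n$. Its $m$th derivative tends uniformly to zero, and $f_0^{(m)}$ is constant on fixed neighbourhoods of the $x_k$. Hence $[f_\theta]_\beta\le\max([f_0]_\beta,L[\psi]_\beta)+o(1)$. Multiplication by $p_\eta(F_\theta)$ changes the Hölder norm by $O(T^{-1/2})$. Thus $f_{\theta,\eta}\in\mathcal F_\infty$ for fixed $\eta$, all $\theta$ and large $n$.

*Step 2: the signs cannot be recovered.* Let $\eta=0$. Fix $k$ and the signs in the other groups, and drop the index $k$. We claim that the probability of recovering $\theta\in\{\pm1\}^M$ exactly tends to zero, uniformly over all rules.

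Allow $\theta\in\{0,\pm1\}^M$ with a bounded number of zeros. For $\theta_j\ne0$, let $\theta^j$ be $\theta$ with its $j$th coordinate set to zero. We first prove that, uniformly over such $\theta$ and all events $\mathcal B$,
$$
P_\theta(\mathcal B)\le\operatorname*{ave}_{j:\,\theta_j\ne0}P_{\theta^j}(\mathcal B)+o(1). \tag{5.13}
$$

Let $\Lambda_j=\prod_i(f_{\theta^j}/f_\theta)(X_i)$. Under $P_{\theta^j}$ we have $\log\Lambda_j=-\sum_i\log(1+g(U_i))$, where $g=(f_\theta/f_{\theta^j}-1)\circ F_{\theta^j}^{-1}$. This function satisfies
$$
\bar g=0,\qquad\|g\|_\infty\to0,\qquad n\|g\|_2^2\sim2\|\psi\|_2^2\log M,\qquad s(\log(1+g))\le s(g)+C\|g\|_2^2.
$$
By (5.3) and (5.12), the variance of $\log\Lambda_j$ is $O(\log n+T^{-1}\log^2n)$. Therefore $\log\Lambda_j/\log M\to\|\psi\|_2^2$ in $P_{\theta^j}$-probability.

Choose $\vartheta\in(\|\psi\|_2^2,1)$, and put
$$
W_j=\min\{\Lambda_j,\ \mathbf p^{f_{\theta^j}}/\mathbf p^{f_\theta},\ M^\vartheta\},\qquad \varrho_j=\Lambda_j\,\mathbf p^{f_\theta}/\mathbf p^{f_{\theta^j}} .
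$$
Proposition 3.1(a) gives $\varrho_j\to1$ in $P_{\theta^j}$-probability. Hence
$$
\mathrm E_\theta W_j=\mathrm E_{\theta^j}\min\{\varrho_j,\,1,\,M^\vartheta\varrho_j/\Lambda_j\}\to1 .
$$
Distinct bumps have disjoint supports, so Proposition 3.1(c) and (5.12) give $\mathrm E_\theta W_jW_{j'}\le\mathrm E_\theta\Lambda_j\Lambda_{j'}\le1+o(1)$ for $j\ne j'$. Also $\mathrm E_\theta W_j^2\le M^\vartheta$. The average of the $W_j$ therefore tends to $1$ in $L_2(P_\theta)$. Since $P_{\theta^j}(\mathcal B)\ge\mathrm E_\theta W_j\mathbf 1_{\mathcal B}$, we obtain (5.13).

Now let $\mathcal B_\theta$, $\theta\in\{\pm1\}^M$, be disjoint decision regions. Applying (5.13) a fixed number $i$ of times gives
$$
P_\theta(\mathcal B_\theta)\le\operatorname*{ave}_{|S|=i}P_{\theta^S}(\mathcal B_\theta)+o(1),
$$
where $\theta^S$ has the coordinates in $S$ set to zero. For each $S$, the $2^i$ vectors with the same $\theta^S$ have disjoint regions. The average success probability is thus at most $2^{-i}+o(1)$. As $i$ is arbitrary, the claim follows.

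*Step 3: adding the two errors.* Let $\zeta_{kj}$ be $(\tilde f-f_0)(z_{kj})/\tau_n$, clipped to $[-t_n,t_n]$, where $t_n\to\infty$ slowly. Put $c_k=(1-\varepsilon)a\kappa(y_k)$. For fixed $\eta$,
$$
\|\tilde f-f_{\theta,\eta}\|_\infty/\tau_n\ge\max_{k,j}|\zeta_{kj}-\theta_{kj}c_k-(\Psi\eta)_k|-o(1).
$$
Define
$$
\zeta_k^-=\max\{\zeta_{kj}:\theta_{kj}=-1\},\qquad\zeta_k^+=\min\{\zeta_{kj}:\theta_{kj}=1\},\qquad Z_k=\tfrac12(\zeta_k^-+\zeta_k^+),
$$
with $Z_k=0$ on the negligible event that one of the sets is empty.

If $\zeta_k^-<\zeta_k^+-\varepsilon$, then thresholding at some point of $\varepsilon\mathbb Z\cap[-t_n,t_n]$ recovers all signs in group $k$. By Step 2 and a union bound, this event has vanishing probability at $\eta=0$, provided $t_n$ grows slowly enough. By contiguity of the laws of $(Y^\eta,\theta)$, the same holds for every fixed $\eta$. Outside this event,
$$
\begin{aligned}
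\max_j|\zeta_{kj}-\theta_{kj}c_k-(\Psi\eta)_k|&\ge c_k+\max\{\zeta_k^--(\Psi\eta)_k,\ (\Psi\eta)_k-\zeta_k^+\}\\
&\ge c_k+|Z_k-(\Psi\eta)_k|-\varepsilon/2 .
\end{aligned}
$$
The vector $(Z_k)$ is a function of the data and $\theta$. Apply (5.8) with the bounded loss
$$
l(z)=\varepsilon^{-1}\wedge w\big((\max_k\{c_k+|z_k|\}-\varepsilon)_+\big).
$$
Letting $d\to\infty$ and then $\varepsilon\to0$ proves (5.11).

For a known $\alpha$, replace $Y^\eta$ by $U$ and $\tau_n$ by $r_n$, and take $N=1$ and $a=1$. The same steps show that the normalized error exceeds $(1-\varepsilon)\kappa(y_1)-\varepsilon$ with probability tending to one. Let $\varepsilon\to0$ and $y_1\to\bar B$. □

### 5.3. Proofs of the theorems on the upper bounds

All estimates in this subsection are uniform in $f$ and $\alpha$.

**Proof of Theorem 4.1.** Apply (5.3) to the real and imaginary parts of $e^{i\omega x}$. With $\sigma_f^2(\omega)=\mathrm E|\int e^{i\omega x}\Xi_f(x)\,dx|^2$, this and Plancherel's identity give
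$$
\mathrm E|f_n^*(\omega)-f^*(\omega)|^2\le\frac1n+\frac{\sigma_f^2(\omega)}T,\qquad\frac1{2\pi}\int\sigma_f^2=V(f). \tag{5.14}
$$
Let $\ell_f=(2\pi)^{-1}\int_{|\omega|\le\Omega}\omega^{2\beta}|f^*|^2$ and $L_f=L-\ell_f+\varepsilon$. By (5.14), $\hat L-L_f\to0$ in probability.

First consider the estimator with $L_f$ in place of $\hat L$, and put $h=h_2(L_f)$. The high-frequency part of $f$ belongs to the ball onto which we project, so projection cannot increase the loss. Once $\omega_n\ge\Omega$, the squared bias before projection is at most $L_fh^{2\beta}$. The risk is therefore at most
$$
L_fh^{2\beta}+\frac{\|\lambda_{L_f}\|_2^2}{2\pi n}+\frac{\omega_n}{\pi n}+\frac{V(f)}T
=\Big(\gamma L_f^{1/(2\beta+1)}+\frac\varepsilon\pi\Big)n^{-1/q}+\frac{V(f)}T. \tag{5.15}
$$

The squared distance between this estimator and $\hat f^{[2]}$ is at most
$$
|h_2(\hat L)^\beta-h_2(L_f)^\beta|^2\int_{|\omega|\le1/h_2(L+\varepsilon)}\omega^{2\beta}|f_n^*|^2 .
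$$
The first factor is $o_P(n^{-1/q})$. The second has expectation $O(n^{1/q}R_n)$ by (5.14). Because of the projection, the squared distance is also at most $4L\omega_n^{-2\beta}=O(R_n)$. Its expectation is thus $o(R_n)$, and (5.15) holds for $\hat f^{[2]}$ up to $o(R_n)$.

It remains to relate $V(f)$ to $\ell_f$. Let $f_\Omega$ be the convolution of $f$ with the Fejér density whose transform is $(1-|\omega|/\Omega)_+$. Then $f_\Omega\in\mathcal F_2(\beta,\ell_f)$. As $\Omega\to\infty$, both $\|f_\Omega-f\|_2$ and $\|F_\Omega-F\|_\infty$ tend to zero uniformly on $\mathcal F_2$. By the remark after (5.5), we may replace $v$ in $V$ by a continuous function of compact support, with a uniformly small error. Hence $V(f_\Omega)-V(f)\to0$ uniformly.

For large $\Omega$, (3.1) now gives $V(f)\le V_*\ell_f^{1/(2\beta+1)}+\varepsilon$. Inserting this in (5.15) and using (3.2) bounds the risk by $(1+C\varepsilon^{1/(2\beta+1)}+o(1))R_n$. □

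**Proof of Theorem 4.2.** When thinning occurs, $T$ changes by a factor $1+o(1)$, and $r_n=o(T^{-1/2})$ both before and after. Thinning thus preserves $\tau_n$ up to asymptotic equivalence, and it preserves $a$. For $\beta>1$ we may therefore assume $n\le T^{q+o(1)}$.

Fix $\varepsilon\le1$ and $y\in\mathcal Y$, and put $h=h_\infty(y)$. If $\beta>1$, then $1/h\le T^{1/(2\beta)+o(1)}$ and $\log n=O(\log T)$. If $\beta\le1$, then $\log n/(hT)\asymp r_n^2/\Delta=o(r_n)$. In both cases
$$
\frac{\log n}{h(n\wedge T)}=o(\tau_n). \tag{5.16}
$$

*Step 1: the slowly varying fluctuation.* Suppose $\beta>1$, and put $b=\beta/(\beta+1)-\frac12\in(0,\frac12)$. Let $\chi_{j,u}$ be $2^j$ times the indicator of the dyadic interval of length $2^{-j}$ containing $u$. Define
$$
S_j(u)=\nu(\chi_{j,u}),\qquad G_j(u)=\int\chi_{j,u}G,\qquad\|g\|_*=\sup_u\rho(u)^{1/2+b}|g(u)| .
$$
Note that $S_0=G_0=0$, and that $f\,|g(F)|\le C\|g\|_*$ by (5.5). Writing sd for standard deviation, we have
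$$
\rho(u)^{1/2+b}\operatorname{sd}(G_j(u)-G(u))\le C2^{-jb},\qquad
\operatorname{sd}(\Xi_f(x)-\Xi_f(z))\le C|x-z|^b. \tag{5.17}
$$
For the first bound, use $\mathrm E(G(u)-G(u'))^2=4|\int_u^{u'}\alpha_0^{-1}|$ when $\rho(u)\ge2^{1-j}$, and use $v\le C/\rho$ otherwise. For the second, split in the same way at $\rho(F(x))=2B|x-z|$, and use (5.5) and the uniform Lipschitz continuity of $f$.

The function $S_{j+1}-S_j$ takes at most $2^{j+1}$ values. Lemma 5.2 below and (5.17) give, for $p\ge2/b$,
$$
(\mathrm E\|S_{j+1}-S_j\|_*^p)^{1/p}\le C_p2^{j/p}\big\{2^{-jb}T^{-1/2}+2^j(n^{-1/2}+T^{-1})\big\}.
$$
Choose $j_n$ with $2^{-j_nb}\asymp1/\log n$, and put $S=S_{j_n}$. Summing, and arguing likewise for $G$, we obtain for every fixed $j\ge0$
$$
(\mathrm E\|S-S_j\|_*^p)^{1/p}\le C_p2^{-jb/2}T^{-1/2}+o(\tau_n),\qquad
(\mathrm E\|G-G_j\|_*^p)^{1/p}\le C_p2^{-jb/2}. \tag{5.18}
$$
In particular, $\mathcal M(a)<\infty$. For $\beta\le1$, simply put $S=0$.

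*Step 2: the remainder.* Let $g_x=h^{-1}K((\cdot-x)/h)$. Put $\tilde g_x=g_x-f(x)\chi_{j_n,F(x)}\circ F$ if $\beta>1$, and $\tilde g_x=g_x$ otherwise. Then
$$
\nu(g_x)=\nu(\tilde g_x)+f(x)S(F(x)),\qquad \operatorname{var}(\tilde g_x)\le\frac{\|K\|_2^2f(x)+o(1)}h,\qquad\|\tilde g_x\|_\infty\le\frac Ch .
$$
For $|x-x'|\le h/\log n$ we also have $\operatorname{var}(g_x-g_{x'})=o(1/h)$. We claim that
$$
\{s(\tilde g_x)+s(g_x-g_{x'})\}\sqrt{\log n/T}=o(\tau_n). \tag{5.19}
$$
For $\beta>1$, the expression in braces is $O(h^b+1/\log n)$ by (5.17). For $\beta\le1$, split the integral at $\rho(F)=h^{\beta+1}$ and use (5.5) to obtain
$$
s(g_x)\le C\int|g_x|\,f\,\rho(F)^{-1/2}\le Ch^{(\beta-1)/2}.
$$
The left side of (5.19) is then $O(r_n\sqrt{r_n/\Delta})=o(r_n)$.

By (5.16) and (5.19), when Lemma 5.2 is applied to these functions with $t=O(\log n)$, its last two terms are $o(\tau_n)$.

*Step 3: uniformity in $x$.* The quantiles $F^{-1}(i/n)$, $0<i<n$, cut the line into $n$ intervals of probability $1/n$. By Lemma 5.2 and (5.2), all their empirical frequencies are $O(\log n/(n\wedge T))$, except with a probability smaller than any prescribed power of $1/n$. If $x$ is at distance greater than $1$ from all these quantiles, then $g_x$ is supported in one such interval. For these $x$, (5.16) gives $\nu(g_x)=o(\tau_n)$.

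The remaining $x$ form a set of length at most $2n$. Cover it by a coarse grid of mesh $h/\log n$, with at most $n^2$ points. Since $K$ is Hölder continuous, there is also a fine grid of polynomial size on which every such $g_x$ is approximated uniformly within $1/n$. Apply Lemma 5.2 with $t=C\log n$ to the differences between fine points and neighbouring coarse points. With the same kind of exceptional probability, every remaining $x$ then has a coarse point $x'$ within $h$ such that $\nu(g_x)-\nu(g_{x'})=o(\tau_n)$.

Using $t=C\log n$ at the coarse points as well, and (3.3) for the bias, gives
$$
\|\hat f_h-f\|_\infty\le C\tau_n+C\|S\|_* , \tag{5.20}
$$
again outside an event of arbitrarily small polynomial probability. The error is always $O(1/h)$. Hence (5.18) and (5.20) show that $\|\hat f^{[\infty]}-f\|_\infty/\tau_n$ is bounded in every $L_p$. They also show that the pilot estimator is uniformly consistent. Thus, with probability tending to one,
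$$
f(x')\le\hat y(x)\le f(x')+3\varepsilon\qquad\text{whenever }|x-x'|\le h. \tag{5.21}
$$

We now sharpen the bound at coarse points with $f(x')\le y$. If $f(x')\le\varepsilon/(6\beta+3)$, use $t=3\log n$. By equicontinuity of $f$, there are only $O(h^{-1}\log n)$ other coarse points; there use $t=e^{2\varepsilon}\log n/(2\beta+1)$. The total exceptional probability tends to zero. Since $y\ge\varepsilon$, in both cases
$$
|\nu(\tilde g_{x'})|\le e^{2\varepsilon}\|K\|_2\Big(\frac{2y\log n}{(2\beta+1)nh}\Big)^{1/2}+o(\tau_n)=e^{2\varepsilon}\|K\|_2Lh^\beta+o(\tau_n).
$$
These bounds hold simultaneously for all $y$ in the finite set $\mathcal Y$. Add the bias bound (3.3) and use (5.21). With probability tending to one,
$$
\|\hat f^{[\infty]}-f\|_\infty\le\sup_x\big\{e^{2\varepsilon}\kappa(f(x)+3\varepsilon)\,r_n+f(x)|S(F(x))|\big\}+o(\tau_n). \tag{5.22}
$$

*Step 4: the limit.* If $a=1$, then $\|S\|_*/\tau_n\to0$ in probability, and the theorem follows from (5.22) and uniform integrability.

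Let $a<1$. Then $\beta>1$, $\tau_n\asymp T^{-1/2}$ and $\Delta\to0$. Take any sequence $(f_n,\alpha_n)$, and fix $j$. Along a subsequence, the covariance matrix of the $2^j$-dimensional vector $\sqrt TS_j$ converges. By (5.3), its limit is dominated by the covariance matrix of $G_j$.

This vector is asymptotically normal. To see this, split the time axis into alternating blocks of durations $T^{1/3}$ and $T^{1/6}$. By (5.2), the correlation between past and future across a gap of length $t$ is at most $e^{-\lambda t}$. The short blocks thus contribute variance $O(T^{-1/6})$. The joint characteristic function of the long blocks factorizes up to $O(Te^{-\lambda T^{1/6}})$. Each long block contributes at most $O(T^{-1/6})$ in absolute value, so Lindeberg's theorem applies.

The functional
$$
\Phi_n(g)=\sup_x\big\{ae^{2\varepsilon}\kappa(f_n(x)+3\varepsilon)+(1-a)f_n(x)|g(F_n(x))|\big\}
$$
is convex and symmetric. It is Lipschitz for $\|\cdot\|_*$ and bounded at $0$, uniformly in $n$. Uniform integrability and Anderson's inequality therefore give
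$$
\mathrm E\,w(\Phi_n(\sqrt TS_j))\le\mathrm E\,w(\Phi_n(G_j))+o(1).
$$
By (5.18), replacing $S_j$ by $S$ and $G_j$ by $G$ changes the arguments of $w$ by $O(2^{-jb/2})+o(1)$ in every $L_p$. Combine this with (5.22), and let $n\to\infty$, $j\to\infty$ and $\varepsilon\to0$ in that order. □

**Proof of Corollary 4.1.** Part (a) follows from (1.1). For $\beta>1$, the condition in (b) says that $r_n/\tau_n\to1$. Sufficiency, also for $\beta\le1$, follows from Theorems 3.2 and 4.2. For necessity, note that $v'(u)=4(2u-1)/\alpha_0(u)$, so $v\ge v(1/2)>0$. With $w(x)=x$ this gives
$$
\mathcal M(a)\ge a\kappa(\bar B)+(1-a)\bar B\sqrt{2v(1/2)/\pi},
$$
which exceeds $a\kappa(\bar B)$ at every subsequential limit $a<1$. Finally, each sufficient condition implies (3.4), which proves (c). □

### 5.4. A Bernstein-type inequality

The next inequality separates the variance for independent data, with an almost exact constant, from the continuous-time variance.

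**Lemma 5.2.** *For $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $c_0$, such that for all $\alpha\in\mathcal A$, bounded $g$ and $t>0$,*
$$
P\Big(|\nu(g)|>e^\varepsilon\sqrt{\frac{2t\operatorname{var}(g)}n}+2s(g)\sqrt{\frac tT}+\frac{C_\varepsilon t\|g\|_\infty}{n\wedge T}\Big)\le2e^{-t}.
$$

**Proof.** First let $\bar g=0$ and $\|g\|_\infty\le\delta$, where $\delta=\varepsilon\wedge(\lambda\Delta/9)$. Write $e^g=1+g+k$, so that $0\le k\le e^\delta g^2/2$. For $\varphi=\bar\varphi+\varphi_0$ as in (5.4),
$$
\int e^g\varphi^2=\|\varphi\|_2^2+\bar\varphi^2\int k+2\bar\varphi\int g\varphi_0+2\bar\varphi\int k\varphi_0+\int(e^g-1)\varphi_0^2 .
$$
By (5.1) and $|\bar\varphi|\le1$, the last four terms are at most, respectively,
$$
\frac{e^\delta}2\|g\|_2^2,\qquad\frac{s(g)^2}\Delta+\frac\Delta2\mathcal E(\varphi),\qquad\frac{\delta e^\delta}2\big(\|g\|_2^2+\|\varphi_0\|_2^2\big),\qquad\delta e^\delta\|\varphi_0\|_2^2 .
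$$
By (5.2), $\frac32\delta e^\delta\|\varphi_0\|_2^2\le\frac\Delta2\mathcal E(\varphi)$. Hence
$$
\int e^g\varphi^2\le1+\tfrac12e^{2\varepsilon}\|g\|_2^2+s(g)^2/\Delta.
$$

For general $g$, apply this bound and (5.4) to $\theta(g-\bar g)/n$. We obtain
$$
\log\mathrm E\,e^{\theta\nu(g)}\le\frac{\theta^2\sigma^2}2\quad\text{for }|\theta|\le\theta_0=\frac{n\delta}{2\|g\|_\infty},\qquad
\sigma^2=\frac{e^{2\varepsilon}\operatorname{var}(g)}n+\frac{2s(g)^2}T .
$$
Markov's inequality with $|\theta|=\theta_0\wedge(\sqrt{2t}/\sigma)$ gives $P(|\nu(g)|>\sigma\sqrt{2t}+2t/\theta_0)\le2e^{-t}$. Since $n\delta=(\varepsilon n)\wedge(\lambda T/9)$, the assertion follows. □
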